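# Personalized Federated Learning without a Feature Cache: Streaming Lower Bounds near Step Size 2/L

Claude

*Autonomous unpublished manuscript*

## Abstract

The PFLEGO algorithm for Personalized Federated Learning runs $\tau$ gradient steps on a client's head after a single pass through the shared network, by caching all feature vectors. Its analysis admits any step size $\beta<2/L$ on an $L$-smooth loss. We ask how far the cache can be reduced if the client reads its data in a fixed order and must reproduce the resulting head to a sufficiently small inverse-polynomial accuracy $\delta$. For $\beta L\le b$ with $3/2\le b\le2$, the answer is governed by
$$D\asymp\min\Big\{\tau,\sqrt{\tau\log(1/\delta)/(2-b)}\Big\}.$$
For a linear regression head with the log-cosh loss, $M$ features and $N$ examples, both sufficiently many, every randomized algorithm with $p<D$ passes needs $\Omega(DM^2/p^4)$ bits. Conversely, $O(D)$ passes suffice for every smooth convex head, with memory linear in the head size up to logarithms and a polynomial in $\tau$. At the top of the step-size range, saving even one of the $\tau$ passes takes $\Omega(M^2/\tau^3)$ bits. The lower bound also holds for two-class softmax heads if $L$ is measured on a region containing the iterates. If $L$ is instead their global smoothness constant, $O(\sqrt{\tau\log(1/\delta)})$ passes with such small memory suffice throughout the range.

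## 1 Introduction

In Federated Learning (FL), clients train a model together while their data stay on their devices [1]. When the clients have different tasks, the model is often divided into a common backbone and one personalized head per client [2, 3]. Evaluating the backbone is usually the expensive operation, so the number of passes of the local data through it is a natural measure of a client's cost.

Nikoloutsopoulos, Koutsopoulos and Titsias [4] exploit this in their algorithm PFLEGO. A client (*a*) evaluates the frozen backbone on its $N$ examples and stores the $N$ feature vectors of dimension $M$, (*b*) runs full gradient descent (GD) on its head using the stored vectors, and (*c*) makes one more pass to compute a joint gradient. The number of passes is then independent of the number of local steps. The price is a cache of $NM$ numbers. Without the cache, the direct implementation needs one pass per step.

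In this work, we study whether a client can obtain the same head with few passes *and* little memory. For a least-squares head there are two classical ways to reduce the cost. The client can store the $M\times M$ Hessian and use one pass. Alternatively, it can use Chebyshev polynomials and about $\sqrt\tau$ passes [5]. Both work for every $\beta\le2/L$. We show that neither guarantee extends to general convex heads.

Our contributions are the following. The lower bounds assume a fixed data order, a sufficiently small inverse-polynomial accuracy, $3/2\le b\le 2$, and sufficiently large $M$ and $N$.

- We construct log-cosh regression datasets with $\beta L<b$ on which $p<D$ passes require $\Omega(DM^2/p^4)$ bits, whatever computation the client performs. When $b$ is close enough to $2$, we have $D=\tau$ exactly.
- We transfer the bound to PFLEGO's two-class softmax head, with $L$ measured on a ball of any prescribed radius that contains the iterates. If $L$ is measured on the convex hull of the iterates and $b$ is close to $2$, we obtain datasets on which a constant number of passes needs $\Omega(NM)$ bits. On these datasets the cache is optimal up to the word length.
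- We give an algorithm with $O(D)$ passes for every globally smooth convex head. Its memory is linear in the head size up to logarithms and a polynomial in $\tau$. Thus the dependence of $D$ on $\tau$, $\delta$ and $2-b$ is tight.
- We show that the local meaning of $L$ in the softmax bound is necessary. With the global constant, a different small-memory algorithm removes the dependence on $2-b$ for two classes.

Section 2 reviews earlier work. Section 3 defines the model and states the results, Section 4 compares them, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related Work

**Personalized FL with a shared backbone.** FedPer [2] and FedRep [3] use the same division of the weights as PFLEGO. Pillutla et al. [6] and Mishchenko et al. [7] analyze related schemes and bound the number of communication rounds. In contrast, we bound the resources that one client needs within a round.

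**Memory lower bounds.** The closest result is due to Dagan, Kur and Shamir [8], who show that one-pass linear regression and linear separation need memory quadratic in the dimension. Arjevani and Shamir [9] prove square-root round lower bounds for a structured class of distributed convex methods. Memory–query trade-offs are also known for convex minimization with a first-order oracle [10, 11]. These works concern finding a good solution, whereas our target is a specified iterate. Our bound exceeds quadratic memory by a factor of up to $\tau$, and it reaches $\tau$ passes. By the two least-squares methods above, quadratic instances can give neither conclusion at inverse-polynomial accuracy.

**Communication complexity.** Our induction over passes follows the pattern of pointer chasing [12] and pass elimination [13], with a unit vector as the pointer. Distance from a span plays a role similar to robust linear independence in [10]. The superquadratic memory bound uses the interleaved group products of Gowers and Viola [14]. Lemma 1 is a compact-group version of the Fourier approach of Derksen and Viola [15], which we apply to sets too small for the product to be nearly uniform. Moving a vector by slowly turning projections is the Zeno effect of Aharonov and Vardi [16]. We use near-reflections instead, and realize them as GD steps on one fixed convex loss.

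**Parallel-in-time methods.** Waveform relaxation [17] and parareal [18] refine a whole trajectory at once, and multigrid in time has been applied to gradient methods [19]. Our upper bounds belong to this family. The first adapts the primal–dual analysis of [20, 21]. The second uses Peaceman–Rachford splitting [22] and its contraction for strongly monotone cocoercive operators [23].

## 3 Proposed Framework

### 3.1 Client Setting

We fix one client and one round, so the backbone is frozen. The client has features $\phi_j\in\mathbb R^M$ and targets $y_j$, for $j=1,\dots,N$. Its loss is $\ell(w)=\frac1N\sum_j\ell(w;\phi_j,y_j)$, and its head updates are
$$w_{t+1}=w_t-\beta\nabla\ell(w_t),\qquad t=0,\dots,\tau-1.$$
Here $\tau\ge2$ counts only the head updates; this number is called $\tau-1$ in [4]. We write $f=\beta\ell$ and use $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $L$ is the global Lipschitz constant of $\nabla\ell$.

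**Heads.** The *softmax head* has $w=W\in\mathbb R^{K\times M}$ and the cross-entropy loss of the logits $W\phi$. The *log-cosh head* has $w\in\mathbb R^M$ and the loss $\psi(\langle w,\phi\rangle-y)$, where $\psi=\log\cosh$.

**Passes and memory.** A pass presents the pairs $(\phi_j,y_j)$ in the order $j=1,\dots,N$. An algorithm with $S$ bits carries one of at most $2^S$ states from each example to the next, and computes its output from the final state. Its updates are arbitrary measurable maps, which may depend on the pass and the position. Random bits are free.

**Task.** The algorithm is given $w_0,\beta,\tau$, a bound $b\ge\beta L$, an accuracy $\delta\in(0,1/2]$, and a bound $G\ge|w_1-w_0|$. It must output $\hat w$ with
$$|\hat w-w_\tau|\le\delta G. \tag{1}$$
Set $\Lambda=\log(1/\delta)$, $\Lambda'=\log(\tau/\delta)$ and
$$D=\min\Big\{\tau,\Big\lfloor\tfrac17\sqrt{\tau\Lambda/(2-b)}\Big\rfloor\Big\},$$
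with $D=\tau$ for $b=2$. In particular, $D=\tau$ whenever $2-b\le\Lambda/(49\tau)$.

### 3.2 The Proposed Construction

We make GD multiply a vector by $D$ orthogonal matrices. One coordinate of the head acts as a clock. At each step it places one group of examples in the curved part of the loss, and leaves all others in the almost linear part. The active group applies a near-reflection to the remaining coordinates. The next proposition measures how much length is lost when such a map turns a vector.

**Proposition 1.** *Let $b'=2-\gamma'$ with $0\le\gamma'\le3/4$, and let $0<\vartheta\le\pi/2$. There is $\kappa\in[e^{-\gamma'\vartheta^2},1]$ with the following property. For all unit vectors $v,v'\in\mathbb R^2$ at angle $\vartheta$, some unit vector $n$ satisfies $(I-b'nn^\top)v=\kappa v'$.*

*Proof.* Take $n$ parallel to $v-\kappa v'$. The identity holds if $b'\langle v,v-\kappa v'\rangle=|v-\kappa v'|^2$, that is, if
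$$1-\kappa^2=\gamma'(1-\kappa\cos\vartheta).$$
The left side is at least the right side at $\kappa=\cos\vartheta$, and at most the right side at $\kappa=1$. So there is a root in $[\cos\vartheta,1]$. It satisfies $\kappa^2\ge1-\gamma'\sin^2\vartheta\ge e^{-2\gamma'\vartheta^2}$, since $1-u\ge e^{-2u}$ on $[0,3/4]$. ∎

Hence $D$ quarter turns spread over $\tau$ steps retain a fraction $\exp(-O(\gamma'D^2/\tau))$ of the length. Comparing this fraction with $\delta$ explains the formula for $D$.

### 3.3 Lower Bound on Memory and Passes

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following holds. Assume that*

- *$3/2\le b\le2$ and $1\le p<D$;*
- *$\delta\le(\tau M)^{-C}$;*
- *$M\ge Cp^2$ and $N\ge C\tau^5\Lambda M$.*

*Then there are $w_0,\beta,G$ and a distribution over log-cosh datasets, all with $\beta L<b$ and $|w_1-w_0|\le G$, on which every $p$-pass algorithm that achieves (1) with probability at least $1/3$ has*
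$$S\ge c\,\frac{DM^2}{p^4}. \tag{2}$$

**Corollary 3.1.** *Proposition 2 also holds for the two-class softmax head in each of the following forms.*

- *(i) $L$ is the largest Hessian norm on the ball of radius $rG$ around $w_0$, where $r\ge\tau$ is any number fixed in advance.*
- *(ii) $L$ is the largest Hessian norm on the convex hull of $w_0,\dots,w_\tau$. In this form, $N\ge C\tau M$ suffices if $M\ge\tau\Lambda^2$. If moreover $N=\lceil C\tau M\rceil$ and $2-b\le\Lambda/(49\tau)$, then $S=\Omega(NM/p^4)$.*

*Proof.* Appendix A proves a streaming bound for matrix products. Appendix B deduces Proposition 2 and Corollary 3.1 from it. ∎

In both forms the region contains all the iterates, so each GD step decreases the client's loss. This is the property for which [4] imposes $\beta<2/L$.

### 3.4 Computational Complexity without the Cache

One pass can evaluate the gradient at $\tau$ different heads, because each feature vector can be used $\tau$ times before it is discarded. Algorithm 1 uses this to improve a guess of the whole trajectory. Let $n_w$ be the dimension of the head. We call $\tau^{O(1)}n_w\log(Nn_w/\delta)$ bits *small memory*.

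> **Algorithm 1.** Head updates without a feature cache
>
> **Input:** $w_0$, $\tau$, $b<2$, a parameter $q\ge2$, and a number of iterations $P$.
>
> Set $\eta=2/q$ and $\alpha=(q+b/2)/(q+1)$. For $0\le t<\tau$, set $u^0_t=m^0_t=m^{-1}_t=w_0$ and $g^0_t=\nabla f(w_0)$.
>
> For $k=1,\dots,P$:
> 1. Set $u^k=\big[qu^{k-1}+\tfrac12g^{k-1}+m^{k-1}+\alpha(m^{k-1}-m^{k-2})\big]/(q+1)$.
> 2. In one pass, compute $g^k_t=\nabla f(u^k_t)$ for all $t$.
> 3. Set $x^k_0=w_0$. For $t=0,\dots,\tau-1$, set $m^k_t=(2x^k_t-g^k_t+\eta m^{k-1}_t)/(2+\eta)$ and $x^k_{t+1}=2m^k_t-x^k_t$.
>
> **Output:** $x^P_\tau$.

**Proposition 3.** *Let $\ell$ be convex and $\beta L\le b$, where $1\le b<2$. Then (1) can be achieved deterministically with small memory and at most $\min\{\tau,35\sqrt{\tau\Lambda'/(2-b)}\}$ passes.*

For a softmax head, a stronger condition on the step size removes the factor $2-b$.

**Proposition 4.** *Consider a $K$-class softmax head with $\beta\,\lambda_{\max}\big(\frac1N\sum_j\phi_j\phi_j^\top\big)\le4$. Then (1) can be achieved deterministically with small memory and at most $\lceil5\sqrt{\tau\Lambda'}\rceil$ passes. For $K=2$, the condition is exactly $\beta\le2/L$ with the global constant $L$.*

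*Proof.* Both propositions are proved in Appendix C. ∎

These algorithms save backbone passes at the cost of more arithmetic on the head.

## 4 Results and Discussion

Take the assumptions of Proposition 2 with $M\ge C\tau^2$, and let $M$ be large enough that small memory is below $cM^2/\tau^3$. Then (2) excludes every $p<D$ for small-memory algorithms. Table 1 collects the consequences.

**Table 1.** Cost of reproducing $\tau$ head updates under these assumptions.

| Head | Step size | Passes with small memory | Memory with $O(1)$ passes |
|---|---|---|---|
| Least squares (classical) | $\beta L\le2$ | $O(\sqrt{\tau\Lambda})$ | $O(M^2)$ numbers |
| Log-cosh | $\beta L\le b$ | $\Theta(D)$ | $\Omega(DM^2)$ bits if $p<D$ |
| Two-class softmax | $\beta L\le b$, local $L$ | at least $D$ | $\Omega(DM^2)$ bits if $p<D$ |
| Two-class softmax | $\beta L\le2$, global $L$ | $O(\sqrt{\tau\Lambda})$ | not determined here |

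For example, let $b=2-\tau^{-a}$ with $0<a\le1$. The optimal number of passes for the log-cosh head is then $\Theta(\min\{\tau,\tau^{(1+a)/2}\sqrt\Lambda\})$. Every exponent of $\tau$ between $1/2$ and $1$ therefore occurs inside the step-size range of [4]. At $a=1$ the optimum is exactly $\tau$, so recomputing the features at every step is the best that a small-memory client can do.

## 5 Conclusions

We have shown that, for sequential data access and accurate reproduction of the local updates, PFLEGO's constant number of passes cannot in general be retained with small memory. For globally smooth convex heads and $3/2\le b\le2$, the number of passes that replaces it in high dimension is $\Theta(D)$.

Several questions remain. First, the fixed order matters: our datasets are easy for a client that can read the examples in an order of its choice. Second, the bounds concern the GD iterate, and they do not apply to a client that accepts any head of smaller loss, which [4] also permits. Third, we do not claim that the factor $p^4$ in (2) is optimal. Fourth, the constants are large, so the results give no numerical guarantee at the model sizes used in [4].

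## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] M. G. Arivazhagan, V. Aggarwal, A. K. Singh, S. Choudhary. Federated learning with personalization layers. arXiv:1912.00818.

[3] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. Exploiting shared representations for personalized federated learning. ICML, 2021.

[4] S. Nikoloutsopoulos, I. Koutsopoulos, M. K. Titsias. Personalized federated learning with exact stochastic gradient descent. arXiv:2202.09848.

[5] S. Sachdeva, N. Vishnoi. Faster algorithms via approximation theory. Found. Trends Theor. Comput. Sci., 2014.

[6] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated learning with partial model personalization. ICML, 2022.

[7] K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285.

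[8] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.

[9] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[10] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[11] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

[12] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.

[13] S. Guha, A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. ICALP, 2008.

[14] W. T. Gowers, E. Viola. The communication complexity of interleaved group products. STOC, 2015.

[15] H. Derksen, E. Viola. Quasirandom groups enjoy interleaved mixing. Discrete Analysis, 2023.

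[16] Y. Aharonov, M. Vardi. Meaning of an individual "Feynman path". Phys. Rev. D, 1980.

[17] E. Lelarasmee, A. Ruehli, A. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. IEEE Trans. CAD, 1982.

[18] J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris, 2001.

[19] G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879.

[20] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[21] G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.

[22] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal., 1979.

[23] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl., 2017.

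## Appendix A. Products of Orthogonal Matrices in a Stream

Auxiliary notation is local to each appendix. Measures and densities on $SO(d)$ and its powers refer to Haar probability measure.

**Lemma 1.** *Let $d\ge3$ and $j\ge5$. Let $(g,h)$ be uniform on a set $A\times B\subseteq SO(d)^j\times SO(d)^j$ of measure $\alpha>0$. Then $U=g_1h_1\cdots g_jh_j$ has a density bounded by $2^d\alpha^{-2/(j-1)}$.*

*Proof.* Let $\rho$ be an irreducible unitary representation of dimension $n$. Fix an entry $(u,v)$ and expand $\rho(U)_{uv}=\sum_iF_i(g)H_i(h)$ over $i\in\{1,\dots,n\}^{2j-1}$, where
$$F_i=\rho(g_1)_{ui_1}\rho(g_2)_{i_2i_3}\cdots\rho(g_j)_{i_{2j-2}i_{2j-1}},\qquad H_i=\rho(h_1)_{i_1i_2}\cdots\rho(h_j)_{i_{2j-1}v}.$$
By Schur orthogonality, each of the two families is orthogonal in $L^2(SO(d)^j)$, with squared norms $n^{-j}$. The Cauchy–Schwarz and Bessel inequalities give
$$|\mathbb E\rho(U)_{uv}|=\frac1\alpha\Big|\sum_i\int_AF_i\int_BH_i\Big|\le n^{-j}\alpha^{-1/2}.$$
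Since $\min\{1,x\}\le x^{4/(j-1)}$ for $x\ge0$,
$$\|\mathbb E\rho(U)\|_{\rm op}\le\min\{1,n^{1-j}\alpha^{-1/2}\}\le n^{-4}\alpha^{-2/(j-1)}.$$

Distinct irreducible representations have distinct highest weights. In the basis of fundamental weights, these have nonnegative integer coordinates $a_1,\dots,a_{\lfloor d/2\rfloor}$. Every factor in Weyl's dimension formula is at least one, and the simple roots contribute $\prod_i(a_i+1)$. Hence $\sum_\rho(\dim\rho)^{-2}\le(\pi^2/6)^{d/2}\le2^d$.

The term of $\rho$ in the Fourier series of the law of $U$ is bounded by $n^2\|\mathbb E\rho(U)\|_{\rm op}$. The series therefore converges uniformly and obeys the stated bound. By the Peter–Weyl theorem, its sum is the density of $U$. ∎

**Lemma 2.** *Let $k\ge1$, $1\le m\le d/(48k)$ and $h\le m$. Fix unit vectors $v_1,\dots,v_h$ with $\operatorname{dist}(v_h,\operatorname{span}(v_1,\dots,v_{h-1}))\ge r>0$, and a subspace $F$ of dimension at most $m$. For uniform $U\in SO(d)$,*
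$$\Pr\Big[\operatorname{dist}(Uv_h,F)<\big(1-\tfrac1{2k}\big)r\ \Big|\ Uv_1,\dots,Uv_{h-1}\Big]\le4^{-m}.$$

*Proof.* Let $E=\operatorname{span}(Uv_1,\dots,Uv_{h-1})$. The component of $Uv_h$ in $E^\perp$ is $r'\xi$, where $r'\ge r$ and $\xi$ is conditionally uniform on the unit sphere of $E^\perp$. This space has dimension $d'\ge d/2$. Let $F'$ be the projection of $F$ onto $E^\perp$, of dimension $m'\le m$.

Since $\operatorname{dist}(Uv_h,F)\ge r'\operatorname{dist}(\xi,F')$, the event implies $|P_{F'}\xi|^2\ge1/(2k)$. The moments of the beta distribution give
$$\mathbb E|P_{F'}\xi|^{2m}=\prod_{i=0}^{m-1}\frac{m'+2i}{d'+2i}\le(6m/d)^m.$$
By Markov's inequality, the probability is at most $(12km/d)^m\le4^{-m}$. ∎

**Lemma 3.** *Let $k=p+1\le D$ and $d\ge2(96k)^2$, and fix a unit vector $z_0\in\mathbb R^d$. There are a distribution of $(V_1,\dots,V_D)\in SO(d)^D$ and an ordering of the indices with the following property. If an algorithm reads the matrices $p$ times in that order with*
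$$S\le\frac{Dd^2}{40\cdot96^2k^4},$$
*then its output $\hat z$ satisfies $|\hat z-V_D\cdots V_1z_0|<1/2$ with probability less than $1/3$.*

*Proof.* **The distribution.** We form $k$ layers of consecutive matrices. If $D<10k$, each layer has one matrix, and we set $\nu=1$. Otherwise each layer has $2j$ matrices, where $j=\lfloor D/(2k)\rfloor\ge5$, and we set $\nu=2/(j-1)$. In both cases $\nu\le\min\{1,10k/D\}$. The matrices in the layers are independent and uniform. Any remaining matrices equal the identity and are read first.

Let $X_l$ be the tuple of matrices in layer $l$, let $U_l$ be their product, and put $z_l=U_lz_{l-1}$. The target is $z_k$. The stream presents the layers in the order $k,k-1,\dots,1$. Within a layer, it presents first the part consisting of the odd positions and then the part consisting of the even positions.

Put $m=\lfloor d/(48k)\rfloor\ge d/(96k)$. The assumptions give
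$$d+2\nu pS\le m^2. \tag{3}$$
By averaging, we may assume that the algorithm is deterministic.

**Transcripts.** Record the memory state at the end of each part of each layer. Let $\Gamma$ be any prefix of this record of fixed length. The event $\Gamma=g$ says that each part maps its recorded incoming states to its recorded outgoing states. It therefore has the form $\bigcap_l\{X_l\in A_l(g)\}$, where $A_l(g)$ is a product set over the parts of layer $l$. Let $\alpha_l(g)$ be the measure of $A_l(g)$.

Given $\Gamma=g$, the layers are independent and uniform on these sets. The density of $U_l$ is then at most $2^d\alpha_l(g)^{-\nu}$. This follows from Lemma 1, and it is immediate for layers with one matrix.

Once all layers other than $l$ are fixed, a record consistent with them is determined by the at most $2p$ states that leave the parts of layer $l$. Hence
$$\mathbb E\,\alpha_l(\Gamma)^{-1}\le\sum_g\prod_{l'\ne l}\alpha_{l'}(g)\le2^{2pS}.$$
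Jensen's inequality and (3) yield
$$\mathbb E\big[2^d\alpha_l(\Gamma)^{-\nu}\big]\le2^{m^2}. \tag{4}$$

**Induction over passes.** Let $r_i=(1-\frac1{2k})^i$. For $0\le i\le p$, let $\mathcal H_i$ consist of the record of the first $i$ passes together with $X_1,\dots,X_i$. Define the random variable
$$e_i=\sup_{\dim F\le m}\Pr[\operatorname{dist}(z_{i+1},F)<r_{i+1}\mid\mathcal H_i].$$
Because the inequality is strict, the supremum can be taken over a countable dense family of subspaces. Nearly optimal subspaces can thus be chosen measurably. Lemma 2 gives $e_0\le4^{-m}$. We claim that
$$\mathbb Ee_i\le\mathbb Ee_{i-1}+2^{-m},\qquad1\le i\le p. \tag{5}$$

Let $\Gamma$ be the record up to the end of layer $i+1$ in pass $i$, and let $\mathcal G=(\Gamma,X_1,\dots,X_{i-1})$. Then $\mathcal H_i$ is a function of $(\mathcal G,X_i)$. Given $\mathcal G$, the variables $X_i$ and $U_{i+1}$ are independent. Layer $i$ has not yet been read in pass $i$, so the law $\mu$ of $X_i$ given $\mathcal G$ is also its law given $\mathcal H_{i-1}$.

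Take any measurable choice $F=F(\mathcal G,X_i)$ of a subspace of dimension at most $m$, and put
$$\pi=\Pr[\operatorname{dist}(z_{i+1},F)<r_{i+1}\mid\mathcal G,U_{i+1}].$$
Given $\mathcal G$, draw $X^{(1)},\dots,X^{(m)}$ from $\mu$, independently of each other and of $U_{i+1}$. Let $v_h$ be the product of the matrices in $X^{(h)}$ applied to $z_{i-1}$. Call draw $h$ *good* if
$$\operatorname{dist}(v_h,\operatorname{span}(v_1,\dots,v_{h-1}))\ge r_i\quad\text{and}\quad\operatorname{dist}(U_{i+1}v_h,F(\mathcal G,X^{(h)}))<r_{i+1}.$$

Condition on $\mathcal G$, $U_{i+1}$ and the earlier draws. The first requirement fails with probability at most $e_{i-1}$, and the second holds with probability $\pi$. So all draws are good with probability at least $\mathbb E(\pi-e_{i-1})_+^m$.

Now condition instead on $\mathcal G$ and all the draws. If $U_{i+1}$ were uniform, $m$ applications of Lemma 2 would bound the probability that all draws are good by $4^{-m^2}$. Its actual density is at most $2^d\alpha_{i+1}(\Gamma)^{-\nu}$. Thus (4) gives
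$$\mathbb E(\pi-e_{i-1})_+^m\le2^{m^2}4^{-m^2}=2^{-m^2}.$$
By Jensen's inequality, $\mathbb E\pi\le\mathbb Ee_{i-1}+2^{-m}$. Taking nearly optimal choices of $F$ proves (5).

**Conclusion.** The output is a function of $\mathcal H_p$, and $r_k\ge1/2$. Taking $F=\operatorname{span}(\hat z)$ bounds the success probability by $\mathbb Ee_p\le k2^{-m}$. This is less than $1/3$ because $m\ge192k$. ∎

## Appendix B. The Hard Dataset

Let $d=\lfloor M/2\rfloor-1$ and fix $V_1,\dots,V_D\in SO(d)$. The head is $w=(x,s)\in\mathbb R^{2d}\times\mathbb R$, and all unused feature coordinates are zero. We take $\beta=N$, so that $f$ is the sum of the example losses. We will use
$$0\le\psi''(u)\le\min\{1,4e^{-2|u|}\},\qquad|\psi'(u)-u|\le|u|^3/3,\qquad|\psi'(u)-\operatorname{sign}u|\le2e^{-2|u|}.$$

### B.1 The ideal signal

Put $b'=b-1/(2\tau)$ and $\gamma'=2-b'\le3/4$. Let $\sigma=\lfloor\tau/D\rfloor$, $\tau'=\sigma D$ and $\vartheta=\pi/(2\sigma)$. By Proposition 1, there are $\sigma$ unit vectors $n$ whose maps $I-b'nn^\top$, applied in succession, take $(1,0)$ to $\kappa^\sigma(0,1)$.

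Divide the first $\tau'$ steps into $D$ stages of $\sigma$ steps, and divide $x$ into two blocks of size $d$. In odd stages the first block is the source and the second is the destination. In even stages the roles are exchanged. At step $t$ of stage $l$, with $n=(n_1,n_2)$ the corresponding unit vector, define
$$B_tx=n_1V_lx_{\rm src}+n_2x_{\rm dst}.$$
The $d$ rows of $B_t$ are orthonormal. For $t\ge\tau'$ set $B_t=0$. With $\zeta=\delta^{1/4}$, let
$$\bar x_0=\zeta(z_0,0),\qquad\bar x_{t+1}=(I-b'B_t^\top B_t)\bar x_t.$$

On vectors with $(x_{\rm src},x_{\rm dst})=(v_1z,v_2V_lz)$, this update acts on $v\in\mathbb R^2$ as $I-b'nn^\top$. So stage $l$ maps $(z,0)$ to $(0,\kappa^\sigma V_lz)$. Consequently $|\bar x_t|\le\zeta$ for all $t$, and one block of $\bar x_\tau$ equals
$$\zeta\kappa^{\tau'}V_D\cdots V_1z_0. \tag{6}$$
Using $\sigma\ge\tau/(2D)$ and the definition of $D$, we get
$$\kappa^{\tau'}\ge e^{-5\gamma'D^2/\tau}\ge e^{-5\Lambda/49-5/2}\ge\delta^{1/8}, \tag{7}$$
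where the last step holds when the constant $C$ is large enough.

### B.2 The clock and the examples

Let $R=32\tau^2$. Choose $h_0>0$ so that the set of multipliers
$$H=\{\pm h_0(R+1),\pm h_0(R+2),\dots,\pm2h_0R\}$$
satisfies $\sum_{h\in H}h^2=b'$. Then $h^2\le\min\{1,4/R\}$ for every $h\in H$. Set
$$\varepsilon=\frac1{4\tau\sqrt{Rd}},\qquad\varepsilon_0=\frac1{4\sqrt\tau},\qquad J=\Big\lceil\frac{10R\Lambda}{\varepsilon\varepsilon_0}\Big\rceil,\qquad G=\frac{12R\Lambda}\varepsilon.$$
The ideal clock is given by $\bar s_0=0$ and
$$\bar s_{t+1}=\bar s_t+J\varepsilon_0+2Rd\varepsilon\sum_{0\le t'<\tau'}\operatorname{sign}(t'-t). \tag{8}$$
Since $2Rd\tau\varepsilon^2=1/(8\tau)$, each increment of $\varepsilon\bar s_t$ lies in $[9R\Lambda,11R\Lambda]$.

The initial head is $w_0=(\bar x_0,0)$. The dataset has three kinds of examples.

- *Group $t$, for $0\le t<\tau'$.* For each row $a$ of $B_t$ and each $h\in H$, there is an example with feature $(ha,\varepsilon)$ and target $\varepsilon\bar s_t$.
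- *Driving examples.* For $i=1,\dots,J$, there is an example with feature $(0,\varepsilon_0)$ and target $\varepsilon_0\bar s_\tau+3i\Lambda$.
- *Padding.* All remaining examples have zero feature and zero target.

The number of nonzero examples is
$$N_0=O\big(R\tau d+(R\tau)^{3/2}\Lambda\sqrt d\big), \tag{9}$$
so $N\ge C\tau^5\Lambda M$ leaves enough room. For large $C$, the assumption on $\delta$ also gives $\tau,N_0,G\le\delta^{-1/8}$.

### B.3 Global smoothness

Fix any point $(x,s)$. Call an example *active* if its residual has absolute value at most $\Lambda$. An inactive example has $\psi''\le4\delta^2$.

Write $\Delta_t=\varepsilon(s-\bar s_t)$. At most one group has $|\Delta_t|<4.5R\Lambda$. That group contributes at most $b'I$ to $\nabla^2_{xx}f$.

In any other group, each row $a$ has at most one active multiplier. Indeed, suppose that $h\ne h'$ are both active, and put $u=\langle a,x\rangle$. The identity
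$$(h'-h)\Delta_t=h'(hu+\Delta_t)-h(h'u+\Delta_t)$$
then gives $|\Delta_t|\le4R\Lambda$, a contradiction. Since its rows are orthonormal, such a group contributes at most $(4/R+8\delta^2)I$ to $\nabla^2_{xx}f$.

All groups together contribute at most $2Rd\tau\varepsilon^2=1/(8\tau)$ to $\partial_s^2f$. At most one driving example is active, so the driving examples contribute at most $\varepsilon_0^2(1+4J\delta^2)\le1/(8\tau)$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Therefore
$$\|\nabla^2f\|_{\rm op}\le b'+\frac{4\tau}R+8\tau\delta^2+\frac1{4\tau}=b-\frac1{8\tau}+8\tau\delta^2<b. \tag{10}$$
In particular, the GD map $w\mapsto w-\nabla f(w)$ is nonexpansive.

### B.4 Proof of Proposition 2

We compare one GD step from $\bar w_t=(\bar x_t,\bar s_t)$ with $\bar w_{t+1}$.

The residuals of group $t$, if this group exists, are $h\langle a,\bar x_t\rangle$. Its derivative in $s$ vanishes because $H$ is symmetric. Its gradient in $x$ differs from $b'B_t^\top B_t\bar x_t$ by at most $\sum_hh^4\zeta^3/3\le\zeta^3$.

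Every other nonzero example has a residual of magnitude at least $\Lambda$. The sign is $\operatorname{sign}(t-t')$ in group $t'$ and is negative for the driving examples. Replacing $\psi'$ by this sign changes the gradient by at most $4N_0\delta^2$. After the replacement, the contributions to $x$ cancel between $h$ and $-h$, and the contributions to $s$ give exactly (8).

The one-step error is thus at most $2\delta^{3/4}$. In particular, $|w_1-w_0|<G$. Nonexpansiveness and induction give
$$|w_t-\bar w_t|\le2\tau\delta^{3/4}\le2\delta^{5/8},\qquad t\le\tau. \tag{11}$$
An output satisfying (1) is therefore within $3\delta^{5/8}$ of $\bar w_\tau$. By (7), the known coefficient in (6) is at least $\delta^{3/8}$. Dividing the appropriate block of the output by it estimates $V_D\cdots V_1z_0$ within $3\delta^{1/4}<1/4$.

Now draw the matrices as in Lemma 3. The examples of stage $l$ depend only on $V_l$. The other examples and the parameters $w_0,\beta,G$ depend on no matrix. Place the driving and padding examples first, and then list the stages in the order given by Lemma 3. An algorithm for (1) becomes an algorithm for the matrix product with the same passes and memory. Since $d\asymp M$ and $p+1\le2p$, Lemma 3 gives (2). ∎

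### B.5 Proof of Corollary 3.1

*(i)* A two-class softmax loss depends on the rows $W_1,W_2$ only through the orthonormal coordinates $(W_1-W_2)/\sqrt2$. Write these as $(x,s,\Omega+o)$, using one spare feature coordinate and a large constant $\Omega$. Start from $(\bar x_0,0,\Omega)$, with $W_1+W_2=0$.

Replace each nonzero example $(\phi,y)$ by two examples with the common feature $\sqrt2(\phi,-y/\Omega)$ and opposite labels. Pad with zero features and take $\beta=N/2$. We have
$$\log(1+e^{2u})+\log(1+e^{-2u})=2\psi(u)+\log4.$$
So, up to an additive constant, the new scaled loss is
$$f_\Omega(x,s,o)=\sum_j\psi\big(\langle(x,s),\phi_j\rangle-y_j-y_jo/\Omega\big).$$

As $\Omega\to\infty$, this function and its first two derivatives converge to those of $f(x,s)$, uniformly on bounded sets and uniformly in the matrices. The first $\tau$ iterates converge uniformly as well. The bound (10), the bound $|w_1-w_0|<G$ and the estimation error $1/4<1/2$ all have slack that is independent of the matrices. Thus one sufficiently large $\Omega$ gives $\beta L<b$ on the prescribed ball and preserves the reduction.

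*(ii)* Use $R=1$ in Section B.2. By (9), $N_0=O(\tau M)$ when $M\ge\tau\Lambda^2$. On the convex region $\{|x|\le1\}$, a group with $|\Delta_t|\ge4.5\Lambda$ has no active example. Hence the first inequality in (10) holds on this region without the term $4\tau/R$, and the GD map is nonexpansive there.

The induction for (11) stays inside the region because $\zeta+2\delta^{5/8}<1/2$. Now apply the conversion from part (i). For large $\Omega$, the convex hull of the iterates lies in a fixed bounded subset of $\{|x|\le1\}$, so $\beta L<b$ on it. The last claim follows from $D=\tau$ and $N=\Theta(\tau M)$. ∎

## Appendix C. Analysis of the Algorithms

We first work in exact arithmetic, and treat rounding in Section C.3. In both propositions $f$ is convex and $2$-smooth. The GD map is therefore nonexpansive, so $|\nabla f(w_t)|\le G$ and $|w_t-w_0|\le tG$.

### C.1 Proof of Proposition 3

Plain GD uses $\tau$ passes. Put $\gamma=2-b$ and $q=\sqrt{\gamma\tau/\Lambda'}$. If $q<2$, then $\tau<2\sqrt{\tau\Lambda'/\gamma}$ and plain GD suffices. Assume $q\ge2$, and define
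$$\lambda=\frac{2(1-\alpha)}{\alpha q}=\frac{2\gamma}{q(2q+b)}\in\Big[\frac{2\gamma}{3q^2},\frac\gamma{q^2}\Big],\qquad\omega=1-\lambda.$$
For sequences indexed by $0\le t<\tau$, we use the inner product $\sum_t\omega^t\langle u_t,v_t\rangle$ and its norm $\|\cdot\|$.

Write $w=(w_t)_{t<\tau}$ for the true trajectory, and let $g^*_t=\nabla f(w_t)$ and $m^*=w-g^*/2$. Define
$$e^k=g^k-g^*,\qquad Z^k=m^k-m^*,\qquad\Delta^k=m^k-m^{k-1},\qquad X^k_t=x^k_t-w_t,$$
with $x^0_t=w_0$. Define also
$$Q_k=\sum_{t<\tau}\omega^t|X^k_{t+1}|^2,\qquad\Phi_k=\sum_{t<\tau}\omega^t\big[f(u^k_t)-f(w_t)-\langle g^*_t,u^k_t-w_t\rangle\big].$$

**Step 3 of the algorithm.** We have $X^k_0=0$ and $Z^k_t=(X^k_t+X^k_{t+1})/2$. Thus $\sum_{t<\tau}\omega^t|X^k_t|^2\le\omega Q_k$ and $\|Z^k\|^2\le Q_k$. For $k\ge1$ we also have $X^k_{t+1}-X^k_t=-e^k_t-\eta\Delta^k_t$, so
$$-2\langle Z^k,e^k+\eta\Delta^k\rangle=\sum_{t<\tau}\omega^t\big(|X^k_{t+1}|^2-|X^k_t|^2\big)\ge\lambda Q_k.$$
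With $\eta=2/q$, this becomes
$$\langle e^k,Z^k\rangle\le-\frac\lambda2Q_k-\frac1q\big(\|Z^k\|^2-\|Z^{k-1}\|^2+\|\Delta^k\|^2\big). \tag{12}$$

**Step 1 of the algorithm.** Subtracting $w-g^*/2=m^*$ from the update gives
$$q(u^k-u^{k-1})+(u^k-w)-\tfrac12e^{k-1}=Z^{k-1}+\alpha\Delta^{k-1}. \tag{13}$$
A convex $b$-smooth function satisfies $f(v)\ge f(u)+\langle\nabla f(u),v-u\rangle+|\nabla f(v)-\nabla f(u)|^2/(2b)$. Since $b\le2$, it follows that
$$\langle e^k,u^k-u^{k-1}\rangle\ge\Phi_k-\Phi_{k-1}+\tfrac14\|e^k-e^{k-1}\|^2,$$
$$\langle e^k,u^k-w\rangle\ge\Phi_k+\tfrac14\|e^k\|^2,\qquad\|e^k\|^2\le2b\Phi_k.$$

Take the inner product of (13) with $e^k$. Using $\frac12\langle e^k,e^{k-1}\rangle\le\frac14\|e^k\|^2+\frac b2\Phi_{k-1}$, the left side is at least
$$(q+1)(\Phi_k-\alpha\Phi_{k-1})+\tfrac q4\|e^k-e^{k-1}\|^2.$$
By Young's inequality and $\alpha\le1$, the right side is at most
$$\langle e^k,Z^k\rangle-\langle e^k,\Delta^k\rangle+\alpha\langle e^{k-1},\Delta^{k-1}\rangle+\tfrac q4\|e^k-e^{k-1}\|^2+\tfrac\alpha q\|\Delta^{k-1}\|^2.$$

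**Contraction.** Let $E_k=(q+1)\Phi_k+\langle e^k,\Delta^k\rangle+\|\Delta^k\|^2/q$. It is nonnegative because $\Phi_k\ge\|e^k\|^2/4$. Combining the last two bounds with (12), we obtain
$$\Psi_k:=E_k+\tfrac1q\|Z^k\|^2+\tfrac\lambda2Q_k\le\alpha E_{k-1}+\tfrac1q\|Z^{k-1}\|^2\le\alpha\Psi_{k-1}.$$
The last step uses $\|Z^{k-1}\|^2\le Q_{k-1}$ and $1/q=\alpha(1/q+\lambda/2)$.

Initially $\Delta^0=0$ and $\Phi_0,Q_0\le\tau^3G^2$, so $\Psi_0\le(q+2)\tau^3G^2\le2\tau^4G^2$. Moreover, $2/\lambda\le6\tau$, $\omega^{-\tau}\le e^{2\Lambda'}$ and $\alpha\le e^{-\gamma/(3q)}$. For $P=\lceil33\sqrt{\tau\Lambda'/\gamma}\rceil$, we conclude that
$$|X^P_\tau|^2\le\omega^{-\tau}\,\frac2\lambda\,\alpha^P\Psi_0\le12\tau^5e^{-9\Lambda'}G^2\le\delta^2G^2.$$
The algorithm makes $P+1\le35\sqrt{\tau\Lambda'/\gamma}$ passes. ∎

### C.2 Proof of Proposition 4

The Hessian of cross-entropy in the logits is at most $I/2$. For two classes this norm is attained at zero logits. Evaluating at $W=0$ thus gives $L=\frac12\lambda_{\max}(\frac1N\sum_j\phi_j\phi_j^\top)$, which proves the last statement of the proposition.

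**Lifting.** Let $AW=(\sqrt{\beta/(4N)}\,W\phi_j)_{j\le N}$, so that $\|A\|_{\rm op}\le1$. Then $f=F\circ A$, where $F$ is convex, $2$-smooth and separable over the examples. Define
$$\hat Aw=\big(Aw,(I-A^\top A)^{1/2}w\big),\qquad\mathcal R(s',s'')=(s'-\nabla F(s'),s'').$$
The map $\hat A$ is an isometry, $\mathcal R$ is nonexpansive, and GD reads $w_t=\hat A^\top\mathcal R(\hat Aw_{t-1})$.

Put $\eta=\sqrt{\Lambda'/\tau}$. If $\eta>1/2$, plain GD suffices, so assume $\eta\le1/2$. Set $s_0=\hat Aw_0$. One iteration maps a sequence $v=(v_1,\dots,v_\tau)$ to $v^+$ by
$$s_t=\frac{\mathcal R(s_{t-1})+v_t}{1+\eta},\qquad\tilde v_t=2\eta s_t-v_t,\qquad q_t=\hat A^\top\tilde v_t,\qquad v^+_t=2\hat Aq_t-\tilde v_t. \tag{14}$$
With $u_t=s_t-\mathcal R(s_{t-1})$, we have $v=\eta s+u$ and $\tilde v=\eta s-u$. The true trajectory $s^*_t=\hat Aw_t$ has $\hat A^\top u^*_t=0$. Hence $v^*=\eta s^*+u^*$ is a fixed point, and $\hat A^\top v^*_t=\eta w_t$.

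**Contraction.** Use the norm $\|v\|^2=\sum_{t=1}^\tau(1-\eta^2)^t|v_t|^2$, and let $\Delta$ denote differences from the fixed point. Nonexpansiveness of $\mathcal R$ and $\Delta s_0=0$ give $\|\Delta s-\Delta u\|^2\le(1-\eta^2)\|\Delta s\|^2$. Therefore
$$\|\Delta v\|^2-\|\Delta\tilde v\|^2=4\eta\langle\Delta s,\Delta u\rangle\ge2\eta\big(\|\Delta u\|^2+\eta^2\|\Delta s\|^2\big)=\eta\big(\|\Delta v\|^2+\|\Delta\tilde v\|^2\big).$$
The map $2\hat A\hat A^\top-I$ is an isometry, so $\|\Delta v^+\|=\|\Delta\tilde v\|\le e^{-\eta}\|\Delta v\|$.

Start from $v_t=(1+\eta)s_0-\mathcal R(s_0)$, for which $|\Delta v_t|\le3\tau G$. After $\lceil5\sqrt{\tau\Lambda'}\rceil$ iterations, output $q_\tau/\eta=\hat A^\top v^+_\tau/\eta$. Since $(1-\eta^2)^{-\tau/2}\le e^{\Lambda'}$, the error is at most
$$\eta^{-1}e^{\Lambda'}e^{-5\Lambda'}\cdot3\tau^{3/2}G\le4\tau^2(\delta/\tau)^4G\le\delta G.$$

**One pass per iteration.** The client stores the head-sized vectors $q_t$ from all previous iterations. When example $j$ arrives, the client recomputes that example's components of $v$ and $\tilde v$ by replaying (14). This is possible because $\mathcal R$ acts on each example separately.

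On the last block, $\mathcal R$ is the identity. That block of $\tilde v_t$ therefore equals $(I-A^\top A)^{1/2}\xi_t$, where $\xi_t$ is a known linear combination of $w_0$ and the stored vectors. Its contribution to $q_t$ is $\xi_t-A^\top A\xi_t$. Thus $q_t-\xi_t$ is a sum over the examples, and one pass computes it for all $t$. ∎

### C.3 Finite Precision

We use either algorithm only when it needs at most $\tau$ passes, and plain GD otherwise. In every case a pass computes at most $\tau$ head-sized sums, and all other quantities can be recomputed from these sums and the current example.

One iteration is $O(\tau)$-Lipschitz in the maximum over $t$ of the Euclidean norm. Errors are therefore amplified by at most $B=\tau^{O(\tau)}$. The initial state is within $O(\tau G)$ of the fixed point. So, after enlarging $B$, every computed gradient lies within $BG$ of $0$, and every computed $q_t$ lies within $BG$ of $\eta w_0$.

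Round each coordinate of each summand to a multiple of $\delta G/(Nn_wB^2)$. Each total lies in a known interval of length $O(BG)$, so it can be accumulated modulo the length of that interval, however large the partial sums become. This takes $O(\tau\log\tau+\log(Nn_w/\delta))$ bits per coordinate.

The exact-arithmetic errors in Sections C.1 and C.2 are below $\delta G/2$, because $\delta\le1/2$. For large enough $B$, rounding adds at most $\delta G/2$. The client stores at most $\tau^2n_w$ coordinates, so both algorithms use small memory. ∎
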